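# Homogeneous Finite-Time Attitude Control on SO(3) Can Be Trapped at a Half-Turn by Arbitrarily Small Periodic Torques

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attitude control laws built from the usual Morse function on SO(3) have three undesired equilibria, each a half-turn from the target. In a smooth closed loop with exponentially unstable saddles, a small disturbance can hold only a null set of initial states near them. This article shows that standard finite-time laws lose this property. One smooth periodic torque of arbitrarily small amplitude keeps an open set of initial states near a half-turn forever, so almost global input-to-state stability fails.

This is proved for every componentwise homogeneous finite-time law with positive stiffness and damping at some point, whenever the unstable axis of the lowest saddle is not a principal axis of inertia. For diagonal inertia, it is proved for the componentwise and the norm-based homogeneous proportional-derivative laws, with all positive gains. Both results follow from a criterion, valid in any dimension, that reduces trapping to a switched linear system.

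The sliding-variable law of Wang, Hamrah, Sanyal and Glauser behaves differently. With zero integral gain and an explicit bound on the condition number of its gain matrix, it brings almost every initial state near the target under every small Lipschitz torque. However, in regulation with exact disturbance cancellation, arbitrarily small periodic measurement noise traps it at each half-turn, for all gains.

## I. Introduction

A rotorcraft upset by a gust or a collision may find itself at any attitude, and it must recover while disturbances continue to act. No continuous time-invariant feedback stabilizes an attitude globally [2], so the usual aim is convergence from almost every initial state. This article asks whether that guarantee can survive small disturbances when the feedback is non-Lipschitz, as finite-time convergence requires.

Bhat and Bernstein [3] derive finite-time stability from homogeneity of negative degree. Hong et al. [4] apply componentwise fractional powers to manipulators, and Du et al. [5] use nested powers for spacecraft. On vector spaces, homogeneity also yields input-to-state stability (ISS) [6], and robustness is a main reason for choosing such laws. Gui and Vukovich [7] and Zhou et al. [8] deal with the topology of rotations by switching or jumps. Bohn and Sanyal [9] and Wang et al. [1] work on SO(3) without switching. The latter add an extended state observer (ESO) and seek almost global finite-time convergence together with robustness to disturbances and noise.

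For smooth feedback the question has a good answer. Angeli [10] introduces almost global ISS: for each bounded input, almost every trajectory approaches a neighborhood of the target that shrinks with the input. Angeli and Praly [11] prove this for small inputs when there is a strict Lyapunov function and the undesired equilibria are isolated and exponentially unstable. Welde et al. [12] obtain a related theorem for cascades with hyperbolic equilibria.

These results do not apply to finite-time laws. The attitude error vector vanishes at the undesired equilibria too, so its fractional powers have no linearization there, and the flow need not be invertible. In [1], following [9], the undisturbed case is handled by an appeal to topological equivalence with a Lipschitz system. Small signals that hold a system away from its target are known, for smooth feedback [13] and for discontinuous feedback [14]. Those signals depend on the trajectory, so they do not contradict an almost global statement. To our knowledge, it has not been shown before that one arbitrarily small signal can trap an open set under finite-time feedback.

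The contributions are the following.

- A fully actuated homogeneous second-order system can be trapped whenever some switching among its Jacobians produces a contraction (Theorem 1). A disturbance that tends to zero then makes a whole neighborhood converge to the saddle (Corollary 1).
- On SO(3), this applies to every componentwise homogeneous law with positive stiffness and damping at some point, provided $(J_{12},J_{13})\neq0$. For diagonal inertia $J$, both standard homogeneous proportional-derivative (PD) laws can be trapped (Theorems 2 and 3).
- The attitude law of [1], with zero integral gain and a bound on the anisotropy of its gain matrix, cannot be trapped by small Lipschitz torques (Theorem 4). The same argument proves the almost global convergence asserted in [1] for its rotational ESO under constant disturbance (Corollary 2).
- For a constant target and exact disturbance cancellation, the attitude law of [1] can be trapped by measurement noise, for every inertia and all gains (Theorem 5).

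The trapping mechanism is related to dither [15] and vibrational control [16], [17]. Homogeneity is what allows the vibration to be arbitrarily small. The algebra uses the saturation method of Jurdjevic and Kupka [18]. The positive results use indefinite quadratic forms on pairs of trajectories, as in Lewowicz [19].

Section II collects lemmas, and Section III proves the criterion. Section IV formulates the attitude problem. Sections V and VI treat the homogeneous laws and the design of [1]. Section VII specializes the results to a quadrotor model, and Section VIII concludes.

## II. Preliminaries

Solutions are absolutely continuous and need not be unique. The letters $c,C$ denote positive constants that may change from line to line, and $\mathcal B_\rho$ is the closed ball of radius $\rho$ about the origin.

**Definition 1 (Trap).** An equilibrium is *trappable* by an input if, for every $\varepsilon>0$, there are a periodic input of supremum norm less than $\varepsilon$ and a nonempty open set $\mathcal O$ with the following property: every solution starting in $\mathcal O$ at $t=0$ stays within $\varepsilon$ of the equilibrium for all $t\ge0$.

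A trappable undesired equilibrium rules out almost global ISS, even if only small inputs are allowed.

**Lemma 1** (cf. [18]). Let $\mathcal S$ be a closed semigroup of matrices containing $I$, and put

$$\mathcal W=\{X: e^{tX}\in\mathcal S\ \ \forall t\ge0\},\qquad \mathcal E=\mathcal W\cap(-\mathcal W).$$

Then $\mathcal W$ is a closed convex cone, it is invariant under conjugation by $e^{Y}$ for $Y\in\mathcal E$, and $\mathcal E$ is a Lie algebra.

*Proof.* Convexity follows from the Lie–Trotter product formula. Closedness and invariance are immediate. Differentiating $e^{tY}Xe^{-tY}\in\mathcal E$ at $t=0$ gives $[Y,X]\in\mathcal E$ for $X,Y\in\mathcal E$. ∎

For an $n\times n$ matrix $S$, write

$$\mathcal N(S)=\begin{bmatrix}0&S\\0&0\end{bmatrix},\qquad \mathcal V(S)=\begin{bmatrix}0&0\\-S&0\end{bmatrix}.$$

**Lemma 2 (Reversal of a stiffness).** Let $\Pi$ be a rank-one projection, not necessarily orthogonal, and let $S$ have rank one with $\operatorname{tr}(\Pi S)\neq0$. If $\mathcal N(I),\mathcal V(\Pi),\mathcal V(S)\in\mathcal W$, then $\mathcal V(\Pi),\mathcal V(S)\in\mathcal E$.

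The proof is in the appendix.

**Lemma 3 (Persistence).** Let the origin be asymptotically stable for a continuous vector field $\bar f$. For each small $\varepsilon>0$ there is $\eta>0$ such that a curve starting in $\mathcal B_\eta$ stays in the interior of $\mathcal B_\varepsilon$ in each of these cases:

(a) $\|\dot z-\bar f(z)\|\le\eta$ while $z\in\mathcal B_\varepsilon$.

(b) $\bar f=\sum_j m_jf_j$ is a finite convex combination of continuous fields, and the curve follows them cyclically, with time fractions $m_j$ and period at most $\eta$.

*Proof.* By Kurzweil's theorem [20], $\bar f$ has a smooth local Lyapunov function with negative definite derivative. A curve as in (a) cannot leave a small sublevel set. In (b), with period $h$, we have $z(t+h)-z(t)=h\bar f(z(t))+o(h)$ uniformly. Hence (a) applies, with $\varepsilon/2$, to the polygon through the points $z(jh)$. ∎

For $p\in\,]1,2[$, put $\beta=2(p-1)/p\in\,]0,1[$ and $\Phi(y)=y+\|y\|^{-\beta}y$.

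**Lemma 4.** For $\delta=y-y'\ne0$ and $\delta\Phi=\Phi(y)-\Phi(y')$,

$$\|\delta\|\le\|\delta\Phi\|\le\big(1+C\max(\|y\|,\|y'\|)^{-\beta}\big)\|\delta\|.$$

Let $L$ be symmetric positive definite, with condition number $\ell$ satisfying

$$\Big(\frac{\ell-1}{\ell+1}\Big)^2+(p-1)^2<1. \tag{1}$$

Then $\delta^TL\,\delta\Phi\ge c\|\delta\|\|\delta\Phi\|$. In particular, this holds for $L=I$.

*Proof.* We have $D\Phi(y)=I+\|y\|^{-\beta}(I-\beta yy^T/\|y\|^2)$, and $\delta\Phi=M\delta$, where $M$ is the average of $D\Phi$ over the segment. If $\|y\|\ge\|y'\|$, projection onto $y$ gives $\|y+t(y'-y)\|\ge\|y\|\,|1-at|$ for some $a\in[0,2]$. Since $\beta<1$, this proves integrability and the upper bound.

Further, $M\succeq I$ is symmetric, with condition number at most $1/(1-\beta)=p/(2-p)$. By Kantorovich's inequality, a positive definite matrix of condition number $m$ turns a vector by at most $\arcsin\frac{m-1}{m+1}$. For $M$ this is at most $\arcsin(p-1)$. By (1), the angle between $L\delta$ and $M\delta$ is therefore bounded by a constant less than $\pi/2$. ∎

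## III. A Trapping Criterion for Homogeneous Systems

Fix $\alpha\in\,]0,1[$, and put

$$r_1=\frac2{1-\alpha},\quad r_2=r_1-1,\quad r_3=r_1-2,\quad \gamma=\frac{2\alpha}{1+\alpha}.$$

For $z=(y,v)\in\mathbb R^{2n}$, let $\Delta_\lambda z=(\lambda^{r_1}y,\lambda^{r_2}v)$. A *homogeneous law* is a continuous map $F:\mathbb R^{2n}\to\mathbb R^n$ with $F(\Delta_\lambda z)=\lambda^{r_3}F(z)$ for all $\lambda>0$. This is the negative-degree homogeneity used for finite-time control [3]. It implies $\|F(z)\|\le C(\|y\|^\alpha+\|v\|^\gamma)$.

Near an equilibrium, consider the closed loop

$$\dot y=\mathcal H(y)v,\qquad \dot v=\mathcal G(y)\big[d(t)-F(z)+\tilde F(z)\big]. \tag{2}$$

Here $\mathcal H,\mathcal G,\tilde F$ are continuous, $A=\mathcal H(0)$ and $G=\mathcal G(0)$ are invertible, and $\tilde F=o(\|y\|^\alpha+\|v\|^\gamma)$. The remainder $\tilde F$ absorbs gyroscopic terms and the linear terms of fast finite-time laws. The homogeneous model of (2) is

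$$\dot z=f(z)+(0,Gd),\qquad f(z)=(Av,-GF(z)). \tag{3}$$

Call $z$ *regular* if $F$ is $C^1$ near $z$. Let $\mathcal S$ be the closure, among all $2n\times2n$ matrices, of the products

$$e^{t_mDf(z_m)}\cdots e^{t_1Df(z_1)},\qquad t_j\ge0,\quad z_j\text{ regular}. \tag{4}$$

The points $z_j$ are arbitrary and need not lie on a trajectory.

**Theorem 1.** If $\mathcal S$ contains a matrix of spectral radius less than one, then the origin of (2) is trappable by $d$. The set $\mathcal O$ can be taken to be a neighborhood of the origin. The disturbance can be taken $C^\infty$, with all derivatives of order less than $r_3=2\alpha/(1-\alpha)$ also bounded by $\varepsilon$. Every measurable disturbance uniformly close enough to it traps the same set.

*Proof.* **Step 1: a contracting comparison system.** By taking powers and approximating, we find a product (4) of norm less than $1/4$. Let $T=\sum t_j$, and let $\bar z(t)$ equal $z_j$ on the $j$th time interval. The field

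$$g(t,\zeta)=f(\bar z(t)+\zeta)-f(\bar z(t))$$

is $C^1$ in $\zeta$ on some ball $\mathcal B_b$, with Lipschitz constant $\Gamma$. Its time-$T$ map fixes $0$, and its derivative there is the chosen product. Choose $\rho$ so small that $2\rho e^{\Gamma T}<b$ and this map sends $\mathcal B_\rho$ into $\mathcal B_{\rho/4}$.

Put $\eta=\rho e^{-\Gamma T}/4$. Suppose a curve starts in $\mathcal B_\rho$ and has defect $\int\|\dot\zeta-g(t,\zeta)\|\,dt\le\eta$ up to its exit from $\mathcal B_b$. By Gronwall's inequality, it stays in the interior of $\mathcal B_b$ on $[0,T]$ and ends in $\mathcal B_{\rho/2}$.

**Step 2: replacing $\bar z$ by a motion.** Split $[0,T]$ into $N$ cells of length at most $h$, on each of which $\bar z$ is a constant $(\bar y,\bar v)$. On a cell with left endpoint $a$, set

$$y_*(t)=\vartheta(t)\big(\bar y+(t-a)A\bar v\big),\qquad v_*=A^{-1}\dot y_*.$$

The smooth cutoff $\vartheta\in[0,1]$ vanishes near both endpoints, equals one outside two end intervals of length $h'$, and satisfies $|\dot\vartheta|\le2/h'$. Let $z_*=(y_*,v_*)$ and $g_*(t,\zeta)=f(z_*+\zeta)-f(z_*)$.

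The first components of $g_*$ and $g$ are identical. Outside the end intervals, $\|z_*-\bar z\|\le Ch$. On them, $\|y_*\|\le C$ and $\|v_*\|\le C/h'$, so $\|g_*-g\|\le C(h')^{-\gamma}$ on $\mathcal B_b$. Therefore

$$\int_0^T\sup_{\mathcal B_b}\|g_*-g\|\,dt\le o_{h\to0}(1)+CN(h')^{1-\gamma}.$$

Since $\gamma<1$, we can choose $h$, and then $h'$, to make this at most $\eta/4$.

The curve $z_*$ solves (3) with the continuous input $G^{-1}\dot v_*+F(z_*)$. Approximate this input by a smooth $d_*$, compactly supported in $]0,T[$, so that the resulting defect is at most $\eta/4$. Put $c_*=\eta/(2T)$ and $\mathcal K=z_*([0,T])+\mathcal B_b$. Since $z_*(0)=z_*(T)=0$, Step 1 applied to $\zeta=Z-z_*$ gives:

> **(P)** If $Z(0)\in\mathcal B_\rho$ and $\|\dot Z-f(Z)-(0,Gd_*)\|\le c_*$ while $Z\in\mathcal K$, then $Z$ stays in the interior of $\mathcal K$ on $[0,T]$, and $Z(T)\in\mathcal B_{\rho/2}$.

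This step uses only the continuity and growth of $F$ at its singular points.

**Step 3: scaling.** In (2), apply the burst $d(t)=\lambda^{r_3}d_*(t/\lambda)$ on $[0,\lambda T]$, and write $z(t)=\Delta_\lambda Z(t/\lambda)$. The equation for $Z$ converges to (3) with input $d_*$, uniformly on $\mathcal K$, as $\lambda\to0$. For all small $\lambda$ the error is at most $c_*/2$. By (P), every solution starting in $\Delta_\lambda\mathcal B_\rho$ stays in $\Delta_\lambda\mathcal K$ and ends in $\Delta_\lambda\mathcal B_{\rho/2}$.

Repeat the burst periodically. The set $\Delta_\lambda\mathcal K$ shrinks to the origin with $\lambda$, and $\|d^{(k)}\|_\infty=O(\lambda^{r_3-k})$. The unused margin $c_*/2$ gives the last assertion. ∎

**Corollary 1 (Vanishing disturbances).** Under the hypothesis of Theorem 1, there is an arbitrarily small smooth disturbance tending to zero under which all solutions from a neighborhood of the origin converge to the origin. There is also an arbitrarily small continuous disturbance that vanishes after a finite time $t_*$ and places all solutions from a neighborhood exactly at the origin at $t_*$.

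*Proof.* If $2^{-1/r_1}\lambda\le\lambda'\le\lambda$, then $\Delta_\lambda\mathcal B_{\rho/2}\subset\Delta_{\lambda'}\mathcal B_\rho$. Concatenate bursts whose scales $\lambda_j\to0$ obey this ratio bound. Take $\sum\lambda_j=\infty$ for the first statement and $\sum\lambda_j<\infty$ for the second. ∎

We now verify the criterion for two families of laws, using the cone $\mathcal W$ of Lemma 1. Homogeneity gives

$$Df(\Delta_\lambda z)=\begin{bmatrix}0&A\\-\lambda^{-2}G\,\partial_yF(z)&-\lambda^{-1}G\,\partial_vF(z)\end{bmatrix}. \tag{5}$$

Letting $\lambda\to\infty$ shows that $\mathcal W$ contains the *drift* $\mathcal N(A)$. Multiplying by $\lambda^2$ and letting $\lambda\to0$ shows that it contains the *kick* $\mathcal V(G\,\partial_yF(z))$.

Call a homogeneous law *componentwise* if $F_i$ depends only on $(y_i,v_i)$ and is $C^1$ near some point at which both of its partial derivatives are positive. With $\operatorname{sig}^a x=|x|^a\operatorname{sgn}x$, examples are

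$$k_P\operatorname{sig}^\alpha y_i+k_D\operatorname{sig}^\gamma v_i,\qquad k_D\operatorname{sig}^\alpha\!\big(k_Py_i+\operatorname{sig}^{2/(1+\alpha)}v_i\big), \tag{6}$$

with positive gains that may differ between axes.

**Proposition 1 (Componentwise laws).** Let $F$ be componentwise and let $G$ be symmetric positive definite. Let $A$ equal, or be sufficiently close to, a given invertible diagonal matrix $\bar A$. Put $B=AG$, and join indices $i$ and $j$ when $B_{ij}B_{ji}\ne0$. If every connected component contains an index with $\bar A_{jj}>0$, then the hypothesis of Theorem 1 holds. The required closeness depends only on $\bar A$, $G$ and $F$.

*Proof.* Choose a regular point at which $\partial_yF$ and $D=\partial_vF$ are positive diagonal matrices. Dilating only the $i$th pair $(y_i,v_i)$, as in (5), gives $\mathcal V(G\mathbf e_i\mathbf e_i^T)\in\mathcal W$. In the coordinates $(y,Av)$, the drift is $\mathcal N(I)$ and these kicks are $\mathcal V(S_i)$, with $S_i=B\mathbf e_i\mathbf e_i^T$.

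For $A$ close to $\bar A$, the entry $B_{jj}$ has the sign of $\bar A_{jj}$. The matrix $\Pi_j=S_j/B_{jj}$ is a rank-one projection, and $\operatorname{tr}(\Pi_jS_i)=B_{ij}B_{ji}/B_{jj}$. If $B_{jj}>0$, Lemma 2 with $S=\Pi=\Pi_j$ gives $\mathcal V(S_j)\in\mathcal E$. Whenever $\mathcal V(S_j)\in\mathcal E$, we have $\mathcal V(\Pi_j)\in\mathcal W$ regardless of the sign of $B_{jj}$, so Lemma 2 gives $\mathcal V(S_i)\in\mathcal E$ for each neighbor $i$. Thus all the kicks lie in $\mathcal E$.

Back in the original coordinates, we may add arbitrary real multiples of the kicks to the Jacobian. Hence

$$\begin{bmatrix}0&A\\-G\bar A^{-1}&-GD\end{bmatrix}\in\mathcal W.$$

For $A=\bar A$ and $x=A^{-1}y$, this is the system $G^{-1}\ddot x+D\dot x+x=0$. The matrix is therefore Hurwitz, and it remains so for nearby $A$. ∎

The *norm-based* PD law, with $k_P,k_D>0$, is

$$F(y,v)=k_P\|y\|^{\alpha-1}y+k_D\|v\|^{\gamma-1}v. \tag{7}$$

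**Proposition 2 (Norm-based law).** Let $F$ be given by (7), and let $G$ be symmetric positive definite. Suppose a unit eigenvector $q$ for the smallest eigenvalue $g_0$ of $G$ satisfies $q^TAq>0$. Then the hypothesis of Theorem 1 holds.

*Proof.* For a unit vector $u$, put $P_u=I-(1-\alpha)uu^T$ and $D_u=I-(1-\gamma)uu^T$. The kicks are $\mathcal V(GP_u)$. Letting $v\to0$ along $u$ with $y$ fixed, and rescaling $Df$, shows that $\mathcal W$ contains the *brake* $\operatorname{diag}(0,-GD_u)$. Braking for a long time gives $\operatorname{diag}(I,0)\in\mathcal S$. Hence

$$\mathcal S_0=\{M:\operatorname{diag}(M,0)\in\mathcal S\}$$

is a closed semigroup containing $I$. Let $\mathcal E_0$ be its Lie algebra from Lemma 1.

The matrix $GD_q$ is symmetric, with simple smallest eigenvalue $\gamma g_0$. Thus $e^{\gamma g_0t}e^{-tGD_q}\to qq^T$ as $t\to\infty$. Apply, in order:

1. a full brake;
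2. a kick $\mathcal V(GP_u)$ of strength $\sigma e^{\gamma g_0t}/g_0$;
3. a brake along $q$ for time $t$, and a brake along $u'$ for time $t'$;
4. a unit drift, and a full brake.

Letting $t\to\infty$, we obtain, for every $\sigma\ge0$,

$$I-\sigma\,ab^T\in\mathcal S_0,\qquad a=Ae^{-t'GD_{u'}}q,\quad b=P_uq.$$

At $t'=0$ and $u=q$, we have $b^Ta=\alpha\,q^TAq>0$. Restrict $t'$ to be small and $u,u'$ to be near $q$, so that $b^Ta>0$. With $\Pi=ab^T/b^Ta$, it follows that $I-\Pi+\mu\Pi\in\mathcal S_0$ for every $\mu\le1$. Squaring those with $\mu<0$ gives every $\mu>0$. Therefore $ab^T\in\mathcal E_0$.

The vectors $b$ span $\mathbb R^n$, because their span contains $q$ and hence every $u$ near $q$. The span of the vectors $a$ contains $Aq$ and, by differentiation in $t'$, every $AGu'$ with $u'$ near $q$. So the matrices $ab^T$ span all $n\times n$ matrices. Hence $-I\in\mathcal E_0$, and $\operatorname{diag}(e^{-1}I,0)\in\mathcal S$. ∎

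**Remark 1 (Coupling is needed).** In the model (3), let $A$ be diagonal and $F$ componentwise. Suppose that $A_{ii}<0<G_{ii}$, that $G_{ij}=0$ for $j\ne i$, and that $F_i$ increases strictly in $y_i$. Take two bounded solutions whose differences initially satisfy $\delta y_i<0<\delta v_i$. By uniform continuity, $\delta\dot v_i>0$ whenever $\delta v_i$ is small. Thus $\delta v_i$ stays bounded away from zero and $\delta y_i\to-\infty$, a contradiction. No open set is trapped in this case.

## IV. Problem Formulation

### A. Kinematics and dynamics

Let $Q\in\mathrm{SO}(3)$ be the attitude error relative to a constant target, $\omega$ the body angular velocity, and $J=J^T\succ0$ the inertia. Then

$$\dot Q=Q\omega^\times,\qquad J\dot\omega=J\omega\times\omega+\tau+d.$$

The signal $d$ is the disturbance torque that remains after any feedforward cancellation. As in [1], noisy measurements have the form $Q_m=Q\exp(\mu_R^\times)$ and $\omega_m=\omega+\mu_\Omega$. Measurements are exact unless stated otherwise.

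### B. Morse function on SO(3)

Let $K=\operatorname{diag}(K_1,K_2,K_3)$ with $K_1>K_2>K_3>0$, and let $s(Q)=\sum_iK_i(Q^T\mathbf e_i)\times\mathbf e_i$. Then

$$\tfrac{d}{dt}\langle K,I-Q\rangle=s^T\omega,\qquad \dot s=\mathcal H(Q)\omega,\qquad \mathcal H(Q)=\operatorname{tr}(Q^TK)I-Q^TK.$$

The zeros of $s$ are $Q_0=I$ and three half-turns. They are listed below in increasing order of $\langle K,I-Q\rangle$, with $A_k=\mathcal H(Q_k)$.

| $k$ | $Q_k$ | $A_k$ |
|---|---|---|
| 1 | $\operatorname{diag}(1,-1,-1)$ | $\operatorname{diag}(-K_2-K_3,\ K_1-K_3,\ K_1-K_2)$ |
| 2 | $\operatorname{diag}(-1,1,-1)$ | $\operatorname{diag}(K_2-K_3,\ -K_1-K_3,\ K_2-K_1)$ |
| 3 | $\operatorname{diag}(-1,-1,1)$ | $\operatorname{diag}(K_3-K_2,\ K_3-K_1,\ -K_1-K_2)$ |

For $k=0,\dots,3$, the matrix $A_k$ is invertible and has exactly $k$ negative eigenvalues. So $y=s(Q)$ is a chart near each $Q_k$. Direct computation at $Q=Q_k\exp(a\mathbf e_i^\times)$ gives

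$$s(Q)=(A_k)_{ii}\sin a\ \mathbf e_i,\qquad \mathcal H(Q)\mathbf e_i=(A_k)_{ii}\cos a\ \mathbf e_i. \tag{8}$$

### C. Control laws

A homogeneous attitude law has the form

$$\tau=-F(s(Q),\omega)+\tilde F(Q,\omega), \tag{9}$$

where $\tilde F$ is continuous and is $o(\|s\|^\alpha+\|\omega\|^\gamma)$ at the equilibria. Near $(Q_k,0)$ the closed loop has the form (2), with $A=A_k$ and $G=J^{-1}$.

The law of [1, Proposition 4] uses the sliding variable $\psi=\omega+\kappa\Phi(s)$ and an integral state $\chi$:

$$\begin{aligned}\tau&=-k_DL\Phi(\psi)-k_Ps-k_I\chi-J\omega\times\omega-\kappa J\,D\Phi(s)\mathcal H(Q)\omega,\\ \dot\chi&=-L\Phi(\chi)+\psi.\end{aligned} \tag{10}$$

Here $\kappa,k_P,k_D>0$, $k_I\ge0$, and $L$ is positive diagonal. The last term of $\tau$ is unbounded near $s=0$. With exact measurements it cancels in the coordinates $(Q,\psi)$, in which, as in [1], the closed loop is understood.

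## V. Torque Traps for Homogeneous Laws on SO(3)

### A. Componentwise laws

**Theorem 2.** Let $F$ in (9) be componentwise, with any $\alpha\in\,]0,1[$. The equilibrium $(Q_1,0)$ is trappable by a smooth torque in each of these cases:

(i) $\mathbf e_1$ is not a principal axis of inertia, that is, $(J_{12},J_{13})\ne0$.

(ii) $J$ is diagonal, $\tilde F=0$, and $F_3$ increases strictly in each argument, as both laws in (6) do.

For every $J$, it is trappable by a smooth torque together with an arbitrarily small constant attitude bias $\mu_R$.

*Proof.* (i) Since $\mathbf e_1$ is not an eigenvector of $G=J^{-1}$, we have $G_{1j}\ne0$ for $j=2$ or $j=3$. Then $B_{1j}B_{j1}=(A_1)_{11}(A_1)_{jj}G_{1j}^2\neq0$. The last two diagonal entries of $A_1$ are positive. Proposition 1 and Theorem 1 apply.

For the last assertion, we may now assume $G_{12}=G_{13}=0$. Take $\mu_R=\theta\mathbf e_3$ with $\theta\ne0$ small, and use the chart $y=s(Q_m)$. Then (2) holds with $A=A_1\exp(-\theta\mathbf e_3^\times)$, and

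$$B_{12}=(A_1)_{11}G_{22}\sin\theta,\qquad B_{21}=-(A_1)_{22}G_{11}\sin\theta.$$

Proposition 1 applies with $\bar A=A_1$.

(ii) Here a small constant torque supplies the coupling. Fix a small $\theta\ne0$, and let $Q_\theta=Q_1\exp(\theta\mathbf e_3^\times)$. By (8), these attitudes form the curve $y_1=y_2=0$. Along it, $\mathcal H$ is block diagonal, with

$$\mathcal H_{12}=K_2\sin\theta,\qquad \mathcal H_{21}=K_1\sin\theta,\qquad \mathcal H_{33}=(K_1-K_2)\cos\theta>0.$$

Proposition 1 therefore applies to the first two axes, with $A$ the upper $2\times2$ block of $\mathcal H(Q_\theta)$. This gives property (P) for $z'=(y_1,y_2,\omega_1,\omega_2)$. Apply its periodic bursts on these axes. On the third axis, apply $d_3=F_3(y_3^*,0)$, where $y_3^*=s_3(Q_\theta)$.

When $z'=0$, the third axis obeys

$$\dot y_3=\mathcal H_{33}(y_3)\omega_3,\qquad J_{33}\dot\omega_3=F_3(y_3^*,0)-F_3(y_3,\omega_3).$$

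The function

$$\tfrac12J_{33}\omega_3^2+\int_{y_3^*}^{y_3}\frac{F_3(\sigma,0)-F_3(y_3^*,0)}{\mathcal H_{33}(\sigma)}\,d\sigma$$

has derivative $-\omega_3[F_3(y_3,\omega_3)-F_3(y_3,0)]$. The invariance principle shows that $(y_3^*,0)$ is asymptotically stable. For $z'\neq0$, these two equations are perturbed by $O(\|z'\|)$.

Conversely, suppose $(y_3,\omega_3)$ is within $\varepsilon'$ of $(y_3^*,0)$. It changes the upper block of $\mathcal H$ by $O(\varepsilon')$. It also adds terms $O(|y_1|+|y_2|)$ to $\dot y_1,\dot y_2$, and terms $O(|\omega_1|+|\omega_2|)$ to $\dot\omega_1,\dot\omega_2$. After scaling, the error in (P) is $O(\varepsilon')+o_{\lambda\to0}(1)$.

Choose $\varepsilon'$ so that (P) applies for small $\lambda$. Then choose $\lambda$ so small that Lemma 3(a), with radius $\varepsilon'$, applies to the third axis while $z'\in\Delta_\lambda\mathcal K$. For initial states near $(Q_\theta,0)$, neither bound can be the first to fail, so both hold forever. Finally, $Q_\theta\to Q_1$ and $d_3\to0$ as $\theta\to0$. ∎

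### B. The norm-based law

**Theorem 3.** Let $F$ in (9) be given by (7), with any $\alpha\in\,]0,1[$ and any positive gains. If a principal axis $q$ of largest moment of inertia satisfies $q^TA_kq>0$, then $(Q_k,0)$ is trappable by a smooth torque. For every diagonal $J$ this holds with $k=1$ or $k=2$. If $F$ is replaced by $JF$ in (9), both $(Q_1,0)$ and $(Q_2,0)$ are trappable for every $J$.

*Proof.* The first statement follows from Proposition 2 and Theorem 1. For diagonal $J$, take $q$ to be a coordinate axis. Use $k=2$ if $q=\mathbf e_1$, and $k=1$ otherwise. With $JF$ in place of $F$, the closed loop has the form (2) with $G=I$ and input $J^{-1}d$, so any unit vector can serve as $q$. ∎

**Remark 2 (Transient disturbances).** Corollary 1 applies in Theorem 2(i) and Theorem 3. Knowing only that an estimation error is small and tends to zero is therefore not enough to conclude almost global convergence for these laws.

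**Remark 3 (Effect of the ESO).** The error of the rotational ESO in [1] satisfies

$$\dot\psi_a=-k_1\phi_1(\psi_a)+J^{-1}e_\tau,\qquad \dot e_\tau=-k_2J\phi_2(\psi_a)+\dot\tau_D. \tag{11}$$

Here $\tau_D$ is the external torque, $e_\tau$ is the residual, and $\phi_1(x)=(k_3+\|x\|^{-\beta_1})x$ with $\beta_1=2(p-1)/(3p-2)$. The map $\phi_2=D\phi_1\,\phi_1$ is continuous, vanishes at zero, and is parallel to its argument.

Let $\alpha>1/3$, so that a trapping torque $d$ has a small derivative. Put $e_\tau=d$ and solve the first equation from $\psi_a(0)=0$. Then $\|\psi_a\|\le\|J^{-1}d\|_\infty/(k_1k_3)$, and the second equation defines an arbitrarily small $\dot\tau_D$. So the trapping signal occurs as an ESO residual for an external torque with arbitrarily small rate of change.

## VI. The Sliding-Variable Design on SO(3)

### A. Robustness to torque disturbances

With $k_I=0$, the law (10) gives

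$$\dot Q=Q\big(\psi-\kappa\Phi(s)\big)^\times,\qquad J\dot\psi=-k_DL\Phi(\psi)-k_Ps+d(t). \tag{12}$$

With the feedforward terms of [1], the same equations hold for a moving target.

**Theorem 4.** Let $L$ satisfy (1). There are $\bar d,C>0$ with the following property. For every Lipschitz $d$ with $\|d\|_\infty\le\bar d$, there is a null set of initial states outside which every solution of (12) satisfies

$$\limsup_{t\to\infty}\big(\|Q-I\|+\|\psi\|\big)\le C\limsup_{t\to\infty}\|d\|.$$

If $d$ vanishes after a finite time, these solutions reach $(I,0)$ in finite time.

*Proof.* **Step 1: every solution settles near one equilibrium.** Let

$$V=k_P\langle K,I-Q\rangle+\tfrac12\psi^TJ\psi,\qquad N^2=\|s\|^2+\|\psi\|^2.$$

Then

$$\dot V\le-cN^2-cN^{2/p}+C\|d\|^2. \tag{13}$$

For small $r$, the set $\{N<r\}$ has four components $\mathcal U_k(r)\ni(Q_k,0)$, on which the ranges of $V$ are disjoint. Fix such an $r$, small enough also for Step 2.

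Speeds are bounded on these sets when $\|d\|\le1$. Hence, for small $\bar d$, a passage from $N=r/2$ to $N=r$ lowers $V$ by at least a fixed $\eta>0$. Choose $r'<r/2$ so that $V$ varies by less than $\eta$ on each $\mathcal U_k(r')$. Then choose $\bar d<k_Pr'$ so small that $\dot V\le-cN^2/2$ whenever $N\ge r'$.

A solution that visits $\mathcal U_k(r')$ and then leaves $\mathcal U_k(r)$ can afterwards visit $\mathcal U_j(r')$ only for $j<k$. For $k=0$ it cannot leave. Since $V\ge0$, every solution visits $\{N<r'\}$ at arbitrarily late times. It therefore eventually stays in one $\mathcal U_k(r)$.

If $k=0$, then $V$ is comparable to $N^2$, and (13) gives both conclusions. Call the solution *bad* if $k\ge1$.

**Step 2: a local estimate for pairs of solutions.** In $\mathcal U_k(r)$ use the coordinates $(y,\psi)$. For the difference $\delta=(\delta y,\delta\psi)$ of two solutions, put

$$W(\delta)=\tfrac12k_P\,\delta y^TA_k^{-1}\delta y+\tfrac12\delta\psi^TJ\,\delta\psi.$$

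This form is nondegenerate, with $k$ negative squares. The disturbance cancels in the difference. As $r\to0$, we have $A_k^{-1}\mathcal H\to I$ and $\psi-\kappa\Phi(y)\to0$. Thus

$$\begin{aligned}\dot W={}&-k_P\kappa\,\delta y^T\delta\Phi(y)-k_D\,\delta\psi^TL\,\delta\Phi(\psi)\\&+o(1)\|\delta y\|\big(\|\delta y\|+\|\delta\psi\|+\|\delta\Phi(y)\|\big).\end{aligned}$$

By Lemma 4, $\dot W\le-c\|\delta\|^2$ for small $r$.

Let $Z_k(t_0)$ be the set of states at time $t_0$ from which some solution stays in $\mathcal U_k(r)$ forever. Two such solutions must have $W\ge0$ at $t_0$, since otherwise $W\to-\infty$. So $Z_k(t_0)$ is a Lipschitz graph over a subset of $\mathbb R^{6-k}$. It is null for $k\ge1$.

**Step 3: pulling back through the singular set.** Off the null set $\Sigma=\{s=0\}\cup\{\psi=0\}$, the field is smooth in the state. On the open set of initial states whose solutions avoid $\Sigma$ during $[0,t_0]$, the time-$t_0$ map is a diffeomorphism. It therefore suffices to divide the bad solutions starting off $\Sigma$ into countably many classes, each of which occupies a null set at some rational time $t_0$ before meeting $\Sigma$.

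Bad solutions that never meet $\Sigma$ lie in some $Z_k(t_0)$ with $k\ge1$. For the others, let $t_*$ be the first meeting time. There are two cases.

*(a) Exactly one of $s,\psi$ vanishes at $t_*$, and its derivative is nonzero.* Classify by that variable, an integer $m$, and a rational $t_0\in\,]t_*-1,t_*[$. These are chosen so that on $[t_0,t_*]$ the vanishing variable has norm at least $(t_*-t)/m$, the other has norm at least $1/m$, and $\|\psi\|\le m$.

Take two solutions $z^1,z^2$ in one class, with meeting times $t_1\le t_2$, and regard them as curves in $\mathbb R^{12}$. By Lemma 4, their difference satisfies $\|\dot\delta\|\le C(t_1-t)^{-\beta}\|\delta\|$ on $[t_0,t_1[$. The coefficient is integrable, so

$$\|\delta(t_0)\|\le C\|\delta(t_1)\|\le C\big(\|z^1(t_1)-z^2(t_2)\|+t_2-t_1\big).$$

The states at $t_0$ thus form a Lipschitz image of a subset of $\mathbb R\times\Sigma$. This image has dimension at most four and is null.

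*(b) Otherwise.* If $s=0$ and $\psi\neq0$, then $\dot s=A_j\psi\ne0$ for some $j$, which is case (a). So here $\psi(t_*)=0$, and either $s(t_*)=0$ or $s(t_*)=d(t_*)/k_P$. The meeting point lies in some $\mathcal U_j(r')$.

If $j=0$, the solution is not bad. If $j=1$, a bad solution cannot leave $\mathcal U_1(r)$, by Step 1. It therefore lies in $Z_1(t_0)$ for a rational $t_0$ just before $t_*$.

If $j\ge2$, classify by $j$, by the alternative for $s(t_*)$, and by a rational $t_0<t_*$ such that the solution is in $\mathcal U_j(r)$ on $[t_0,t_*]$. Since $d$ is Lipschitz and speeds are bounded, two solutions in one class satisfy $\|\delta y(t_1)\|\le C(t_2-t_1)$. By Step 2,

$$W(\delta(t_0))\ge W(\delta(t_1))\ge-C(t_2-t_1)^2.$$

The $j$ negative coordinates at $t_0$ are therefore a Lipschitz function of the other $6-j$ coordinates and of $t_*$. The class has dimension at most $7-j\le5$ and is null. ∎

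**Corollary 2 (Rotational ESO).** Let $\tau_D$ be constant and the gains positive. Consider the ESO error system of [1], which consists of (11) and

$$\dot E=E\big(\psi_a-\kappa\Phi(s(E))\big)^\times.$$

From almost every initial error, every solution reaches $(E,\psi_a,e_\tau)=(I,0,0)$ in finite time.

*Proof.* By [1, Theorem 1], the origin of (11) with $\dot\tau_D=0$ is globally finite-time stable. Put $e=J^{-1}e_\tau$, and suppose $\psi_a(0)\times e(0)\ne0$, which excludes a null set. Until the first zero $T$ of $\psi_a$,

$$\tfrac d{dt}(\psi_a\times e)=-k_1\big(k_3+\|\psi_a\|^{-\beta_1}\big)\,\psi_a\times e.$$

If $e(T)\ne0$, the coefficient would be integrable and the cross product could not vanish at $T$. Hence $e(T)=0$. The signal $\psi_a$ is therefore unique, nonzero before $T$, and zero afterwards.

Fix this signal and repeat the preceding proof for $E$ alone, with $V=\langle K,I-E\rangle$ and $W=\frac12\delta y^TA_k^{-1}\delta y$. Step 1 applies from time $T$, and Step 2 from slightly before $T$. A first meeting with $\{s=0\}$ before $T$ falls under case (a), and gives dimension at most one. A first meeting at or after $T$ falls under case (b), and gives dimension at most $4-j\le2$ when $j\ge2$. The sets $Z_k$ have dimension at most $3-k$.

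The bad values of $E(0)$ are thus null in SO(3). The set of initial errors from which all solutions converge is open, so Fubini's theorem completes the proof. ∎

### B. Trapping by measurement noise

Theorem 4 depends on the exact cancellation performed by the last term of (10). Noise breaks that cancellation.

**Theorem 5.** Let the target be constant, let $d=0$, and evaluate (10) at the measurements $(Q_m,\omega_m)$. For every $J$, every $p\in\,]1,2[$, all gains and each $k\in\{1,2,3\}$, the equilibrium $(Q,\omega,\chi)=(Q_k,0,0)$ is trappable by piecewise constant noise $(\mu_R,\mu_\Omega)$.

*Proof.* Write $A=A_k$ and $Q=Q_k\exp(x^\times)$, and mark measured quantities by the subscript $m$. The closed loop has

$$\begin{aligned}\dot\omega={}&-\kappa D\Phi(s_m)\mathcal H(Q_m)\omega_m-J^{-1}\big[k_DL\Phi(\psi_m)+k_Ps_m+k_I\chi\big]\\&-J^{-1}\big[J\omega_m\times\omega_m-J\omega\times\omega\big].\end{aligned}$$

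By Lemma 3(b), it suffices to find finitely many small noise values whose averaged field is asymptotically stable at the equilibrium.

*Choice of noise.* Fix a small $\nu>0$, and let $\Lambda$ be large. Let $(i,a)$ denote the two values $(\mu_R,\mu_\Omega)=\pm(a\mathbf e_i,\nu\mathbf e_i)$, applied for equal times. For each axis $i$, use:

- $(i,a_i)$ and $(i,-a_i)$, with time fractions $\frac1{12}+m_i$ and $\frac1{12}-m_i$, where $a_i>0$ is small and $|A_{ii}|\sin a_i=\Lambda^{-2/(1+\beta)}$;
- $(i,b_i)$, with time fraction $\frac16$, where $b_i$ is chosen so that $\psi_m=\pm\Lambda^{-1/\beta}\mathbf e_i$ at the equilibrium.

By (8), $b_i$ tends to a nonzero limit as $\Lambda\to\infty$, and this limit is small when $\nu$ is small. For all these values, $s_m$ and $\psi_m$ are nonzero at the equilibrium. The fields are therefore smooth in $(x,\omega)$ nearby, and continuous in $\chi$.

By (8), every term except the gyroscopic one cancels at the equilibrium between opposite noise values. The average of $J\omega_m\times\omega_m$ is $\frac{\nu^2}3\sum_iJ\mathbf e_i\times\mathbf e_i$, which is zero because $J$ is symmetric. So the averaged field vanishes there.

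*Linearization.* Put $D_i=I-\beta\mathbf e_i\mathbf e_i^T$. At $s=s_i\mathbf e_i$, and for fixed $w=w_i\mathbf e_i$,

$$\partial_s\big(D\Phi(s)w\big)=-\beta|s_i|^{-\beta}(w_i/s_i)D_i.$$

For $(i,\pm a_i)$, equation (8) gives $w_i/s_i=\pm\nu\cot a_i$. For these values, $D\Phi(s_m)=O(\Lambda^{2\beta/(1+\beta)})=o(\Lambda)$ and $D\Phi(\psi_m)=O(1)$. They therefore contribute $o(\Lambda)$ to $\partial_\omega\dot\omega$, and

$$\Lambda^2\Big[2\kappa\beta\nu\sum_im_i|A_{ii}|D_iA+o(1)\Big]$$

to $\partial_x\dot\omega$. The matrices $D_1,D_2,D_3$ form a basis of the diagonal matrices. We can thus choose $|m_i|<1/12$, independently of $\Lambda$, so that the leading matrix is $-c_1I$ with $c_1>0$.

For $(i,b_i)$, the vector $s_m$ stays away from zero and $D\Phi(\psi_m)=I+\Lambda D_i$. These values contribute $O(\Lambda)$ to $\partial_x\dot\omega$, and $-\Lambda c_2J^{-1}L+O(1)$ to $\partial_\omega\dot\omega$, where $c_2=k_D(3-\beta)/6$.

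*Stability.* Put $\zeta=(\Lambda x,\omega)$. On a sufficiently small neighborhood, which depends on $\Lambda$, the averaged system is

$$\dot\zeta=\Lambda\big(\mathcal M+o(1)\big)\zeta+O(\|\chi\|),\qquad \dot\chi=-L\Phi(\chi)+O(\|\zeta\|),$$

$$\mathcal M=\begin{bmatrix}0&I\\-c_1I&-c_2J^{-1}L\end{bmatrix}.$$

The matrix $\mathcal M$ represents $J\ddot x+c_2L\dot x+c_1Jx=0$, so it is Hurwitz. Let $\mathcal M^T\mathcal P+\mathcal P\mathcal M=-2I$. For large $\Lambda$,

$$\tfrac d{dt}\big(\zeta^T\mathcal P\zeta+\|\chi\|^2\big)\le-\Lambda\|\zeta\|^2+C\|\zeta\|\|\chi\|-2\lambda_{\min}(L)\|\chi\|^2,$$

with $C$ independent of $\Lambda$. The right side is negative definite when $\Lambda$ is large. ∎

**Remark 4.** The commanded torque in this construction is large and alternating, because (10) is unbounded near $s=0$. Theorem 5 concerns the law as stated, without saturation. In Theorems 2 and 3, the disturbance and the commanded torque are both small.

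## VII. Application to a Quadrotor Model

The simulations in [1] use $J=\operatorname{diag}(0.0820,0.0845,0.1377)\ \mathrm{kg\,m^2}$, $p=1.2$, and $L$ a multiple of the identity. The axis of largest inertia is $\mathbf e_3$, and $\mathbf e_3^TA_1\mathbf e_3=K_1-K_2>0$. By Theorems 2(ii) and 3, each of the laws (6) and (7) can be trapped on this vehicle at a roll error of $180^\circ$, whatever its gains and exponent.

For $p=1.2$, condition (1) allows every condition number up to $97$. Theorem 4 therefore covers the gains of [1] once $k_I$ is set to zero. Theorem 5 covers them with or without the integral term.

## VIII. Conclusion

Fractional powers of the attitude error give unbounded incremental gain at the half-turns as well as at the target. A small periodic torque can modulate that gain and hold an open set of states near a saddle. Under the inertia conditions of Theorems 2 and 3, the standard homogeneous laws therefore lack the almost global robustness known for smooth laws, and no tuning restores it.

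The sliding-variable law of [1] keeps this robustness against small Lipschitz torques when $k_I=0$ and (1) holds, but it loses it under measurement noise. All of these traps exploit non-Lipschitz behavior at the undesired equilibria, which is not needed for finite-time convergence near the target.

The trapped sets constructed here shrink with the input, and the inputs are specially designed. No claim is made about typical turbulence. The undisturbed global behavior of the laws (9), the necessity of the criterion in Theorem 1, and the extension of Theorem 4 to $k_I>0$ are not settled here.

## Appendix

*Proof of Lemma 2.* The matrix $\mathcal N(I)+\Lambda^2\mathcal V(\Pi)$ lies in $\mathcal W$. It generates a free drift on $\ker\Pi\times\ker\Pi$, and an oscillator of frequency $\Lambda$ on $\operatorname{ran}\Pi\times\operatorname{ran}\Pi$. For $\sigma\ge0$, its exponential at time $2\pi/\Lambda-\sigma/\Lambda^2$ tends to $e^{-\sigma\mathcal V(\Pi)}$ as $\Lambda\to\infty$. Hence $\mathcal V(\Pi)\in\mathcal E$.

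Put $\mathcal D=\operatorname{diag}(\Pi,-\Pi)$. For every real $\mu$,

$$e^{\mu\mathcal V(\Pi)}\mathcal N(I)e^{-\mu\mathcal V(\Pi)}=\mathcal N(I)+\mu\mathcal D+\mu^2\mathcal V(\Pi)\in\mathcal W.$$

Remove the last term, divide by $|\mu|$, and let $\mu\to\pm\infty$. This gives $\mathcal D\in\mathcal E$. Next,

$$e^{t\mathcal D}\mathcal N(I)e^{-t\mathcal D}=\mathcal N(I-\Pi)+e^{2t}\mathcal N(\Pi),$$

so $\mathcal N(\Pi)\in\mathcal W$. The matrix $\mathcal N(\Pi)+\mathcal V(\Pi)\in\mathcal W$ generates a periodic group and hence lies in $\mathcal E$. Thus $\mathcal N(\Pi)\in\mathcal E$. The half-period map of this group is $\operatorname{diag}(I-2\Pi,I-2\Pi)$.

Let $\bar\Pi=I-\Pi$ and $a=\operatorname{tr}(\Pi S)\ne0$. Since both matrices have rank one, $\Pi S\Pi=a\Pi$ and $S\Pi S=aS$. Write

$$S=S'+O+a\Pi,\qquad S'=\bar\Pi S\bar\Pi,\qquad O=\bar\Pi S\Pi+\Pi S\bar\Pi.$$

Conjugating $\mathcal V(S)$ by $e^{t\mathcal D}$ and by the half-period map gives

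$$\mathcal V(S'+\mu O+\mu^2a\Pi)\in\mathcal W\qquad\text{for all }\mu\ne0.$$

As before, it follows that $\mathcal V(O)\in\mathcal E$. Finally,

$$\big[\mathcal V(O),[\mathcal V(O),\mathcal N(\Pi)]\big]=2\mathcal V(O\Pi O)=2a\,\mathcal V(S').$$

So $\mathcal V(S')\in\mathcal E$, and therefore $\mathcal V(S)\in\mathcal E$. ∎
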